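# Logarithmic capacity and the exact convergence rate of infinite GMRES for time-delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite GMRES, the method of Jarlebring and Correnty for $A(\mu)x(\mu)=b$, when $A(\mu)=P_0(\mu)+P_1(\mu)e^{-\tau\mu}$ with matrix polynomials $P_0,P_1$. The available theory bounds the residual geometrically in terms of nonlinear eigenvalues. We determine the asymptotic rate in exact arithmetic. At every $\mu\ne0$ with $A(\mu)$ nonsingular, the GMRES residual satisfies $(m!\,\|r_m\|)^{1/m}\to\kappa|\mu|$. Here $\kappa$ is the logarithmic capacity of a row of $d$ unit discs with centres $\tau$ apart, and $d$ is a rank which the eigenvalues do not determine. For first-order systems with a generic low-rank delay term, the low-rank variant of the method removes one disc, so its residual decays strictly faster. For first-order systems with a nonsingular delay matrix and $d\ge2$, we also find the corresponding upper limit for the error at almost every $\mu$, and show that rescaling the delay to $\tau=1$ uniquely minimizes it. For several real delays, commensurate or not, we obtain the exact residual rate of the variant with a Chebyshev inner product.

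**Key words.** infinite GMRES, time-delay systems, superlinear convergence, logarithmic capacity, companion linearization, low rank

## 1. Introduction

We consider the parameterized linear system
$$A(\mu)x(\mu)=b,\qquad A(z)=\sum_{j=0}^{\ell}P_j(z)e^{-\tau_jz},\tag{1.1}$$
where $\ell\ge1$, the $P_j$ are $n\times n$ matrix polynomials, $\tau_0<\dots<\tau_\ell$ are real, $A(0)$ is nonsingular and $b\ne0$. We write $\tau=\tau_\ell-\tau_0$ and call $\mu$ *regular* if $\mu\neq0$ and $A(\mu)$ is nonsingular. The basic example is the first-order time-delay system
$$A(z)=-zI+A_0+A_1e^{-\tau z}.\tag{1.2}$$

Infinite GMRES [6, Algorithm 1] treats all $\mu$ with one Arnoldi factorization. It applies GMRES, started from zero, to $(\mu\mathbf B-I)v=\mathbf c$, where
$$\mathbf B=\begin{bmatrix}B_0&B_1&B_2&\cdots\\ I\\ &\frac12I\\ &&\ddots\end{bmatrix},\qquad B_i=-\frac{A(0)^{-1}A^{(i+1)}(0)}{i+1},\qquad \mathbf c=-e_1\otimes A(0)^{-1}b.$$
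We denote the GMRES residual after $m$ steps by $r_m(\mu)$, and the first block of the iterate by $x_m(\mu)$.

The analysis in [6] bounds the convergence factor by $|\mu/\lambda_{j+1}|$, where $\lambda_1,\lambda_2,\dots$ are the eigenvalues of $A$ ordered by modulus and $j$ outliers are discarded. Since $j$ is a free parameter, this suggests superlinear convergence, but it gives no rate. We ask what the rate is, and which feature of the problem sets it.

The answer is a set in the complex time plane. Let $\mathbb D$ be the closed unit disc and
$$K_d(\tau)=\bigcup_{k=0}^{d-1}(\mathbb D-k\tau),\qquad \kappa_d(\tau)=\operatorname{cap}K_d(\tau).$$
For $A(z)=P_0(z)+P_1(z)e^{-\tau z}$ and every regular $\mu$ we prove
$$\lim_{m\to\infty}\big(m!\,\|r_m(\mu)\|\big)^{1/m}=|\mu|\,\kappa_d(\tau),\tag{1.3}$$
where $d$ is the dimension of the span of the entries of $x(z)$ over the field $\mathbb C(z)$ of rational functions. The main idea is that each Krylov vector is generated by one scalar polynomial. Because of the delay, the Euclidean norm measures this polynomial on $d$ shifted discs, and GMRES in effect solves Chebyshev's extremal problem on their union.

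The same idea settles three further points that arise in [6].

- The low-rank variant [6, Algorithm 2] was designed to make the basis cheaper to build. For (1.2) with generic data and $\operatorname{rank}A_1=p$, $1\le p<n$, it also lowers the constant from $\kappa_{p+1}(\tau)$ to $\kappa_p(\tau)$ (Theorem 3.3).
- In [6] the delay is normalized to $\tau=1$. This does not restrict the problem, but it changes the iterates. For (1.2) with $A_1$ nonsingular and $d\ge2$, we compute $\limsup(m!\,\|x_m(\mu)-x(\mu)\|)^{1/m}$ for almost every $\mu$. This normalization turns out to be the unique best one (Theorems 4.3 and 4.4).
- A Chebyshev version is suggested in the outlook of [6]. We find its exact residual constant for every problem (1.1) (Theorem 3.5). For one delay it is $d\tau/4$.

To our knowledge, none of these rates was known. Later work on infinite GMRES uses a linearization without the factors $1/i$ on the subdiagonal. For that linearization, [1] gives eigenvalue-based bounds under inexact preconditioning, [10] proposes a weighting, and [3] proves a residual lower bound which explains an effect of scaling.

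Several of our tools have precedents. The view of $\mathbf B$ as an integration operator and the Chebyshev inner product come from the infinite Arnoldi method [7, 8], and the low-rank compression comes from [16]. The description of the Krylov space in Lemma 2.1 is the counterpart of the Toeplitz structure exploited in [3]. Generating rational approximations of exponentials from the derivatives of one polynomial goes back to Hermite; see [13, Proposition 3.2] for delay systems. A factor $1/4$ in a factorial rate also occurs in Nevanlinna's work on Picard–Lindelöf iteration [11]. It is classical that eigenvalues need not determine GMRES convergence [5]. Here we identify the quantity that does.

Section 2 reduces the method to a scalar extremal problem. Section 3 treats the residual, and Section 4 the error and the scaling. Section 5 contains examples, and three lemmas are proved in the appendices.

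## 2. Companion linearization in the time variable

We identify a block vector $(v_0,\dots,v_m,0,\dots)$ with the polynomial $v(\theta)=\sum v_i\theta^i$ and write $D=d/d\theta$. If $f$ is analytic at $0$, then $f(D)$ acts on polynomials through the Taylor series of $f$. In particular $e^{-tD}v=v(\cdot-t)$. By inspection, $u=\mathbf Bv$ is the unique polynomial with
$$u'=v,\qquad (A(D)u)(0)=0.$$

Let $\mathcal P_m$ be the scalar polynomials of degree at most $m$, and let $\|\cdot\|_K$ be the maximum norm on $K$. The positive constants $C,c$ do not depend on $m$ or on the polynomials involved. We write $a_m\preceq b_m$ if $a_m\le Cm^Cb_m$ for $m\ge1$.

In infinite GMRES, $\|v\|$ is the Euclidean norm of the monomial coefficients, and we put $E=\mathbb D$. By the *Chebyshev version* we mean the same method with the Euclidean norm of the Chebyshev coefficients on $E=[-\tau_\ell,-\tau_0]$. In both cases $\|v\|\preceq\|v\|_E\preceq\|v\|$ in degree at most $m$.

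The compact sets $K$ below are convex sets with more than one point, or rows of discs. We use the following standard facts (see [14] for the potential theory).

- The Green function $G_K$ is continuous, vanishes on $K$, and equals $\log(|\theta|/\operatorname{cap}K)+o(1)$ at infinity.
- Every $\psi\in\mathcal P_m$ satisfies the Bernstein–Walsh inequality $|\psi|\le e^{mG_K}\|\psi\|_K$ and Markov's inequality $\|\psi'\|_K\preceq\|\psi\|_K$.
- The monic Chebyshev polynomials $T_m$ of $K$ have their zeros in the convex hull of $K$, and $\|T_m\|_K^{1/m}\to\operatorname{cap}K$.

If $f$ is entire of exponential type, Cauchy's estimates bound $(f(D)\psi)(\theta)$ by a constant times the maximum of $|\psi|$ on a disc of fixed radius about $\theta$. Hence, for every compact $K'$,
$$\|f(D)\psi\|_{K'}\le C^m\|\psi\|_K,\qquad\psi\in\mathcal P_m.\tag{2.1}$$

For $\mu\ne0$ define
$$\Lambda_\mu\chi=\sum_{k\ge0}\mu^{-k}\chi^{(k)}(0)=\Big(\frac{\mu}{\mu-D}\chi\Big)(0),\qquad L_\mu v=\Big(\frac{\mu A(D)-DA(\mu)}{\mu-D}\,v\Big)(0).$$

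**Lemma 2.1.** *Let $\mu\neq0$. The Krylov space is $\mathcal K_m(\mathbf B,\mathbf c)=x(D)\mathcal P_{m-1}$. The residual is $r_m(\mu)=-x(D)\chi$, where $\chi$ solves*
$$\min\{\|x(D)\chi\|:\ \chi\in\mathcal P_m,\ \Lambda_\mu\chi=1\}.\tag{2.2}$$
*Moreover, $b-A(\mu)x_m(\mu)=L_\mu\,x(D)\chi$.*

*Proof.* Since $A(D)x(D)=b$, we have $\mathbf B\,x(D)\xi=x(D)\int_0^\theta\xi$. Also $\mathbf c=-x(D)1$. This gives the Krylov space.

The residual of $x(D)\xi$ is $-x(D)\chi$ with $\chi=1+\mu\int_0^\theta\xi-\xi$. This relation is equivalent to the two conditions $\xi=D(\mu-D)^{-1}\chi$ and $\chi(0)+\xi(0)=1$. Given the first, the second reads $\Lambda_\mu\chi=1$. This proves (2.2). Finally,
$$b-A(\mu)x_m(\mu)=b\,\Lambda_\mu\chi-A(\mu)(x(D)\xi)(0)=\Big(\frac{\mu b-DA(\mu)x(D)}{\mu-D}\chi\Big)(0),$$
and we substitute $b=A(D)x(D)$. ∎

The next lemma shows that the constraint in (2.2) behaves like a normalization of the leading coefficient.

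**Lemma 2.2.**

*(a) Uniformly for $\psi\in\mathcal P_m$ and $z$ in compact subsets of $\mathbb C\setminus\{0\}$,*
$$|\Lambda_z\psi|\le m!\,(|z|\operatorname{cap}K)^{-m}e^{o(m)}\|\psi\|_K.$$

*(b) If $\varphi_m$ is monic of degree $m$ with zeros in a fixed bounded set, then $|\Lambda_\mu\varphi_m|\ge c\,m!\,|\mu|^{-m}$ for large $m$.*

*(c) If $f$ is entire of exponential type, then $|\Lambda_z(f(D)\psi)-f(z)\Lambda_z\psi|\le C^m\|\psi\|_K$, with the same uniformity as in (a).*

*Proof.* (a) Given $\varepsilon>0$, choose $R$ with $e^{G_K}\le e^\varepsilon R/\operatorname{cap}K$ on $|\theta|=R$. Then
$$|\psi^{(k)}(0)|\le k!\,R^{m-k}(e^\varepsilon/\operatorname{cap}K)^m\|\psi\|_K.$$
Using $k!\le m!/(m-k)!$ and summing gives the bound, with the factor $e^{\varepsilon m+R|z|}$ in place of $e^{o(m)}$.

(b) Let the zeros have modulus at most $R$, and let $s_j$ be the mean of the products of $j$ zeros with distinct indices. Then
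$$\frac{\mu^m}{m!}\Lambda_\mu\varphi_m=\sum_{j\le m}\frac{(-\mu)^j}{j!}s_j.$$
Comparing sampling with and without replacement gives $|s_j-s_1^j|\le j^2R^j/m$. So the sum is $e^{-\mu s_1}+O(1/m)$, with $|s_1|\le R$.

(c) The difference equals $(h(D)\psi)(0)$, where $h(\zeta)=z(f(\zeta)-f(z))/(z-\zeta)$. This function is of exponential type, uniformly in $z$, so (2.1) applies. ∎

We now write $x$ in lowest terms. Let $\Gamma\cong\mathbb Z^\rho$ be the additive group generated by the $\tau_j$, and put $w^t=e^{-tz}$. The finite sums $\sum_{t\in\Gamma}f_t(z)w^t$ with polynomial coefficients form a Laurent polynomial ring over $\mathbb C[z]$, which has unique factorization. The greatest common divisor of the entries of $\operatorname{adj}(A)b$ divides $\det A$, because $A\operatorname{adj}(A)b=(\det A)b$. Cancelling it gives
$$x=F/\Delta,\qquad AF=\Delta b,\tag{2.3}$$
where the entries of $F$ are coprime and $\Delta$ divides $\det A$. We normalize the smallest exponent $t$ in $F$ to be $0$ and call the largest one $\delta$. Thus $0\le\delta\le(n-1)\tau$.

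The function $\Delta$ is nonzero at $0$ and at every regular $\mu$. In particular, $\varphi\mapsto\chi=\Delta(D)\varphi$ is a bijection of $\mathcal P_m$, and $x(D)\chi=F(D)\varphi$.

**Proposition 2.3.** *Let $N$ be a norm on the scalar polynomials such that*
$$\|\chi\|_E\le C^mN(\chi),\qquad\chi\in\mathcal P_m.\tag{2.4}$$
*Put $M_m(z)=\max\{|\Lambda_z\chi|:\chi\in\mathcal P_m,\ N(\chi)\le1\}$, and let $\kappa=\operatorname{cap}K$.*

*(a) Suppose there are monic $\varphi_m$ of degree $m$, with zeros in a fixed bounded set, such that $N(\Delta(D)\varphi_m)\le\kappa^me^{o(m)}$. Then $|\mu|^mM_m(\mu)\ge m!\,\kappa^{-m}e^{-o(m)}$ for every regular $\mu$.*

*(b) Suppose there is an entire function $g\not\equiv0$ of exponential type such that $\|g(D)\varphi\|_K\preceq N(\Delta(D)\varphi)$ on $\mathcal P_m$. Then $|z|^mM_m(z)\le m!\,\kappa^{-m}e^{o(m)}$, uniformly for bounded $z\neq0$.*

*Proof.* (a) Test with $\chi=\Delta(D)\varphi_m$, and use Lemma 2.2(b), (c) and $\Delta(\mu)\ne0$.

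(b) Let $N(\chi)\le1$, $\chi=\Delta(D)\varphi$ and $\psi=g(D)\varphi$. Then $g(D)\chi=\Delta(D)\psi$. Applying Lemma 2.2(c) to both sides gives
$$g(z)\Lambda_z\chi=\Delta(z)\Lambda_z\psi+O(C^m).$$
Take any circle $|z|=R$ free of zeros of $g$. On it, Lemma 2.2(a) bounds the polynomial $z^m\Lambda_z\chi$ by $m!\,\kappa^{-m}e^{o(m)}$. The maximum principle gives the same bound inside. ∎

For $N(\chi)=\|x(D)\chi\|$, condition (2.4) follows from $b\chi=A(D)x(D)\chi$ and (2.1). In this case $M_m(\mu)=1/\|r_m(\mu)\|$.

## 3. Convergence theory

### 3.1. One delay

Put $\omega=e^{-\tau z}$, which is transcendental over $\mathbb C(z)$. Spans and ranks are taken over $\mathbb C(z)$.

**Lemma 3.1.** *Let $X\in\mathbb C(z)^{n\times n}$, $0\ne y\in\mathbb C(z)^n$ and $\omega_0\in\mathbb C$. Put $d=\operatorname{rank}[y,Xy,\dots,X^{n-1}y]$. Let $H\in\mathbb C(z)[\omega]^n$ be a scalar multiple of $u=(I+(\omega-\omega_0)X)^{-1}y$ with coprime entries. Then the entries of $H$ have the same span as $1,\omega,\dots,\omega^{d-1}$.*

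*Proof.* Restrict $X$ to the invariant space with basis $y,\dots,X^{d-1}y$. By Cramer's rule, the coordinates of $u$ in this basis are $\pi_k(\omega)/\pi(\omega)$, $0\le k<d$, with $\deg\pi_k<d$ and $\pi(\omega_0)=1$. The Neumann series shows that $\pi_k$ vanishes to order exactly $k$ at $\omega_0$. So the $\pi_k$ span all polynomials in $\omega$ of degree less than $d$.

The basis vectors are independent, so the entries of $\pi u$ have the same span. In particular they are coprime. Therefore $H$ and $\pi u$ differ by a factor in $\mathbb C(z)$. ∎

**Theorem 3.2.** *Let $A(z)=P_0(z)+P_1(z)e^{-\tau z}$, and let $d$ be the dimension of the span of the entries of $x$. Then $d\le\min(n,1+\operatorname{rank}P_1)$, and infinite GMRES satisfies (1.3) at every regular $\mu$.*

*Proof.* The matrix $Q=P_0+P_1$ is invertible over $\mathbb C(z)$, since $Q(0)=A(0)$. Apply Lemma 3.1 with $X=Q^{-1}P_1$, $y=Q^{-1}b$, $\omega_0=1$ and $H=F$. The entries of $F$ then have the same span as $1,\dots,\omega^{d-1}$, and the formula for $d$ in the lemma gives the stated bound.

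Let $K=K_d(\tau)$. Since $F$ has degree $d-1$ in $\omega$, Markov's inequality gives
$$\|F(D)\varphi\|\preceq\|\varphi\|_K.\tag{3.1}$$
So Proposition 2.3(a) applies with $\varphi_m=T_m$.

Conversely, after clearing denominators there are a polynomial $g\ne0$ and polynomial row vectors $Y_k(z)$ with $Y_kF=g\,\omega^k$ for $0\le k<d$. In the time variable this reads
$$(g(D)\varphi)(\theta-k\tau)=\big(Y_k(D)F(D)\varphi\big)(\theta).\tag{3.2}$$
Letting $\theta$ range over $\mathbb D$, we obtain
$$\|g(D)\varphi\|_K\preceq\|F(D)\varphi\|.\tag{3.3}$$
So Proposition 2.3(b) applies with the same set $K$. ∎

### 3.2. Low-rank infinite GMRES

Let $A$ be as in (1.2), with $A_1=UV^T$ and $U,V\in\mathbb C^{n\times p}$. Algorithm 2 of [6], with $s=1$, is GMRES for an operator $\tilde{\mathbf B}$ satisfying $\tilde{\mathbf B}\Pi=\Pi\mathbf B$, where
$$\Pi v=(v_0,V^Tv_1,V^Tv_2,\dots).$$
The norm of its residual $\tilde r_m(\mu)$ is therefore given by (2.2) with $\|x(D)\chi\|$ replaced by $N(\chi)=\|\Pi\,x(D)\chi\|$.

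**Theorem 3.3.** *Suppose $V^Tx\not\equiv0$, and let $d'$ be the dimension of the span of its entries. At every regular $\mu$,*
$$\lim_{m\to\infty}\big(m!\,\|\tilde r_m(\mu)\|\big)^{1/m}=|\mu|\,\kappa_{d'}(\tau).$$
*If $1\le p<n$, then outside a proper algebraic set of data $(A_0,U,V,b)$ we have $d'=p$ and $d=p+1$. In that case $\kappa_{d'}(\tau)<\kappa_d(\tau)$.*

*Proof.* With $R=(A_0-zI)^{-1}$, equation (2.3) gives
$$F=\Delta Rb-\omega RUV^TF,\qquad(I+\omega V^TRU)V^TF=\Delta V^TRb.\tag{3.4}$$
Thus $V^TRb\ne0$. A common factor in $\mathbb C(z)[\omega]$ of the entries of $V^TF$ divides $\Delta$, hence divides $F$, and so is trivial. By Lemma 3.1 with $\omega_0=0$, the entries of $V^TF$ have the same span as $1,\dots,\omega^{d'-1}$.

We next verify (2.4). Let $v=x(D)\chi$ and $\eta=V^Tv$. Then $\|v(0)\|+\|\eta\|\le CN(\chi)$ and
$$v'=A_0v+U\eta(\cdot-\tau)-\chi b.\tag{3.5}$$
Since $V^TRb\ne0$, there is a least $k$ with $V^TA_0^kb\ne0$. Repeated differentiation gives
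$$\eta^{(k+1)}=V^TA_0^{k+1}v+\sum_{j=0}^kV^TA_0^{k-j}U\eta^{(j)}(\cdot-\tau)-\chi\,V^TA_0^kb.$$
Hence $\chi=a^Tv+f$, with a fixed vector $a$ and $\|f\|_{\mathbb D}\le C^mN(\chi)$. Insert this in (3.5). Variation of constants bounds $v$, and then $\chi$, by $C^mN(\chi)$ on $\mathbb D$.

Now let $K=K_{d'}(\tau)$. The argument for (3.3), applied to $V^TF$, verifies the hypothesis of Proposition 2.3(b). For part (a), take $\varphi_m=\pi\,T_{m-\deg\pi}$. Here $\pi$ is a fixed monic polynomial that vanishes at $0,-\tau,\dots,-(d-1)\tau$ to an order exceeding the degree of $F$ in $z$. Then $(F(D)\varphi_m)(0)=0$, and so
$$N(\Delta(D)\varphi_m)=\|V^TF(D)\varphi_m\|\preceq\|\varphi_m\|_K.$$
This proves the limit.

Clearly $d'\le p$, and (3.4) gives $d\le d'+1$. By Lemma 3.1, both numbers are ranks of matrices that depend rationally on the data. They are therefore maximal outside a proper algebraic set. The values $p$ and $p+1$ are attained by $A_0=-I$, $U=[e_2,\dots,e_{p+1}]$, $V=[e_1,\dots,e_p]$, $b=e_1$. Finally, adding a disc strictly increases the capacity, by the maximum principle for the difference of the Green functions. ∎

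### 3.3. Several delays

With several delays, the individual exponentials in $F$ can no longer be separated as in (3.2). The following substitute is proved in Appendix A. It needs no arithmetic condition on the delays.

**Lemma 3.4.** *Let $0<\varepsilon<\tau$. There are an exponential polynomial $g\ne0$ and a finite set of rows $Y$ of exponential polynomials, each with $YF=g$, with the following property. For each $t\in[0,\tau+\delta-\varepsilon]$, one of these rows involves only powers $w^s$ with $-t\le s\le\tau-t$.*

**Theorem 3.5.** *Let $A$ be as in (1.1), let $\delta$ be the largest exponent in $F$, and let $\mu$ be regular.*

*(a) For the Chebyshev version, $(m!\,\|r_m(\mu)\|)^{1/m}\to|\mu|(\tau+\delta)/4$.*

*(b) For infinite GMRES with $\tau\le2$, all limit points of $(m!\,\|r_m(\mu)\|)^{1/m}$ lie between $|\mu|(2+\delta)/4$ and $|\mu|\operatorname{cap}(\mathbb D+[-\delta,0])$.*

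*Proof.* Recall that the capacity of a segment is a quarter of its length. Inequality (3.1) holds with $K=E+[-\delta,0]$, so Proposition 2.3(a) gives both upper bounds.

For the lower bounds, let $v=F(D)\varphi$ and suppose $[\theta_0-\tau,\theta_0]\subset E$. For $t\in[0,\tau+\delta-\varepsilon]$, choose $Y$ as in Lemma 3.4. Then
$$(g(D)\varphi)(\theta_0-t)=(Y(D)v)(\theta_0-t).$$
The right side involves only derivatives of $v$ at points of $[\theta_0-\tau,\theta_0]$. As there are finitely many rows $Y$, it is $\preceq\|v\|$ uniformly in $t$ and $\theta_0$.

So Proposition 2.3(b) applies with a segment $K$. In case (a) the segment has length $\tau+\delta-\varepsilon$. In case (b) we let $\theta_0$ range over $[\tau-1,1]$ and obtain $K=[-1-\delta+\varepsilon,1]$. Now let $\varepsilon\to0$. ∎

## 4. The error and the choice of scaling

In this section $A$ is given by (1.2). We write $K=K_d(\tau)$, $\kappa=\kappa_d(\tau)$, $G=G_K$ and
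$$\gamma=\gamma_d(\tau)=G(-d\tau).$$
The point $-d\tau$ is the centre that the next disc in the row would have. Thus $\gamma=0$ if and only if $\tau\le1$.

We have $(e^{-\tau z}-e^{-\tau\mu})/(\mu-z)=\int_{-\tau}^0e^{z\theta-\mu(\theta+\tau)}d\theta$. After an integration by parts, the functional of Lemma 2.1 becomes
$$L_\mu v=A_0v(0)+A_1v(-\tau)+A_1\int_{-\tau}^0e^{-\mu(\theta+\tau)}v'(\theta)\,d\theta.\tag{4.1}$$
This expression is entire in $\mu$ and is defined for all entire $v$.

We need two facts from potential theory, both proved in Appendix B.

**Lemma 4.1.** *Let $\tau>1$. Then $G\le\gamma$ on $K^*=\bigcup_{k=0}^{d-1}(\tau\mathbb D-k\tau)$, and $G(\theta)\ge\gamma$ whenever $\operatorname{Re}\theta\le-d\tau$.*

**Lemma 4.2.** *Let $\tau\le1$ and $d\ge2$. There are $a,C>0$ with the following property. If $\psi$ has degree $m$ and leading coefficient $\kappa^{-m}$, and $\|\psi\|_K\le e^{\varepsilon m}$ with $0<\varepsilon\le1$, then $\|\psi\|_{\mathbb D/4}\ge\exp(-C\varepsilon^am)$.*

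**Theorem 4.3.** *For infinite GMRES applied to (1.2), and every regular $\mu$,*
$$\limsup_{m\to\infty}\big(m!\,\|x_m(\mu)-x(\mu)\|\big)^{1/m}\le|\mu|\,\kappa_d(\tau)\,e^{\gamma_d(\tau)}.\tag{4.2}$$
*If $A_1$ is nonsingular and $d\ge2$, equality holds for Lebesgue almost every $\mu\in\mathbb C$.*

*Proof.* **Upper bound.** We claim that for $v=F(D)\varphi$ with $\varphi\in\mathcal P_m$,
$$\|L_zv\|\preceq e^{\gamma m}\|v\|,\quad\text{locally uniformly in }z.\tag{4.3}$$
For $\tau\le1$ this is immediate from (4.1).

Let $\tau>1$, and put $\psi=g(D)\varphi$ with $g$ as in (3.3). The Bernstein–Walsh inequality and Lemma 4.1 give $\|\psi\|_{[-d\tau,0]}\preceq e^{\gamma m}\|v\|$. The same bound then holds for $g(D)v=F(D)\psi$ on $[-\tau,0]$. This is a differential equation for $v$ with constant coefficients, whose initial values at $0$ are $O(\|v\|)$. Hence $\|v\|_{[-\tau,0]}\preceq e^{\gamma m}\|v\|$, and (4.3) follows.

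Lemma 2.1, Theorem 3.2 and (4.3) give (4.2).

**Reduction of the lower bound.** Assume now that $A_1$ is nonsingular and $d\ge2$. Let $q_m=x(D)\chi_m=F(D)\varphi_m$ be the Arnoldi vector of degree $m$, and let $\alpha_m$ be the leading coefficient of $\varphi_m$. By orthogonality and (3.1),
$$1/|\alpha_m|=\min\{\|F(D)\varphi\|:\varphi\text{ monic of degree }m\}\preceq\|T_m\|_K.\tag{4.4}$$
We shall prove below that
$$\limsup_{m\to\infty}\ \max_{|z|\le1}\|L_zq_m\|^{1/m}\ge e^\gamma.\tag{4.5}$$

Assuming this, consider the subharmonic functions
$$\frac1m\log\Big|\frac{\kappa^mz^m\Lambda_z\chi_m}{m!}\Big|,\qquad\frac1m\log\|L_zq_m\|-\gamma.$$
By Proposition 2.3(b) and (4.3), both are at most $o(1)$, locally uniformly. At $z=0$ the first equals $\frac1m\log|\kappa^m\Delta(0)\alpha_m|$, which is at least $-o(1)$ by (4.4). Along a subsequence, the second is at least $-o(1)$ at some point of $\mathbb D$, by (4.5). The sub-mean inequality shows that both tend to $0$ in $L^1_{\rm loc}$ along this subsequence. Along a further subsequence they tend to $0$ almost everywhere.

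Fix a regular $\mu$ at which both tend to $0$, and write $M_m=1/\|r_m(\mu)\|$. By Theorem 3.2, along the subsequence,
$$|\Lambda_\mu\chi_m|\,\|L_\mu q_m\|=M_me^{\gamma m+o(m)}.$$
The minimizer in (2.2) is $M_m^{-2}\sum_{k\le m}\overline{\Lambda_\mu\chi_k}\,\chi_k$. So the vectors $\rho_m=b-A(\mu)x_m(\mu)$ satisfy
$$M_m^2\rho_m-M_{m-1}^2\rho_{m-1}=\overline{\Lambda_\mu\chi_m}\;L_\mu q_m.$$
Since $M_{m-1}\le M_m$, it follows that $\|\rho_k\|\ge e^{\gamma k-o(k)}/M_k$ for $k=m$ or $k=m-1$. This gives equality in (4.2).

**Proof of (4.5) for $\tau>1$.** If (4.5) fails, then $\|L_1q_m\|\le Ce^{\beta m}$ for some $0<\beta<\gamma$. Expanding in the Arnoldi basis and using (3.1), we get
$$\|L_1F(D)\varphi\|\preceq e^{\beta m}\|\varphi\|_K,\qquad\varphi\in\mathcal P_m.$$
Choose $\beta<\beta_1<\beta_2<\gamma$ and put $\Omega=\{G\le\beta_2\}$.

Let $\varphi$ be entire. Its interpolants of degree $m$ at Fekete points of $K$ converge to it locally uniformly. By Hermite's formula, their error on $K$ is at most $Ce^{-\beta_1m}\|\varphi\|_\Omega$, with $C$ independent of $\varphi$ (the Bernstein–Walsh theorem [14, §6.3]). Summing over differences of consecutive interpolants gives
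$$\|L_1F(D)\varphi\|\le C\|\varphi\|_\Omega.$$

Take $\varphi(\theta)=e^{z\theta}$ and let $z\to-\infty$. By Lemma 4.1, the compact set $\Omega$ lies in $\operatorname{Re}\theta>-d\tau$. So the right side is $O(e^{(d\tau-c)|z|})$. The left side is
$$\frac{\|A(z)F(z)-zA(1)F(z)\|}{|1-z|}.$$
Since $A_1$ is nonsingular, $AF$ has degree $d$ in $\omega$, whereas $F$ has degree $d-1$. The left side is therefore at least $ce^{d\tau|z|}/|z|$, a contradiction.

**Proof of (4.5) for $\tau\le1$.** Now $K$ is connected. The Faber polynomials of a continuum are $O(m^{1/2})$ on it [9], so $\|T_m\|_K\preceq\kappa^m$. By (4.4), $\kappa^{-m}\preceq|\alpha_m|$.

By (3.2), the polynomial $\psi=Dg(D)\varphi_m$ equals $Y_0(D)q_m'$. It has degree $m-O(1)$ and leading coefficient of modulus at least $c|\alpha_m|$, and $\|\psi\|_K\preceq1$. After normalizing it, we apply Lemma 4.2 with $\varepsilon=O(m^{-1}\log m)$. Together with Cauchy's estimates this gives
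$$\|q_m'\|_{\mathbb D/2}\ge\exp(-m^{1-c})\quad\text{for large }m.$$

Let $f=(\theta+\tau)q_m'$. Then $\|f\|_{\mathbb D}\preceq1$ and $\|f\|_{3\mathbb D/4}\ge c\|q_m'\|_{\mathbb D/2}$. Apply the two-constants theorem in the unit disc slit along $[-\tau/2,0]$, and then Nikolskii's inequality. For some $\sigma\in(0,1/3)$ and all large $m$ we obtain
$$\|f\|_{L^2[-\tau,0]}\ge\exp(-m^{1-3\sigma}).$$

Put $k=\lceil m^{1-\sigma}\rceil$. On $[-1,1]$, each monomial of degree at most $m$ is within $2e^{-k^2/(2m)}$ of $\mathcal P_k$ [12]. Here $k^2/m\ge m^{1-2\sigma}$, and the coefficients of $f$ are $\preceq1$. So the $L^2[-\tau,0]$-projection of $f$ onto polynomials of degree at most $k$ has norm at least $e^{-o(m)}$.

The orthonormal Legendre polynomials of degree at most $k$ have coefficients bounded by $C^k$ in powers of $\theta+\tau$. Hence some moment $\int_{-\tau}^0(\theta+\tau)^jf\,d\theta$ with $j\le k$ has norm at least $e^{-o(m)}$. By (4.1), this moment multiplied by $\pm A_1/(j+1)!$ is the coefficient of $z^{j+1}$ in $L_zq_m$. Since $A_1$ is nonsingular and $(k+1)!=e^{o(m)}$, Cauchy's inequality gives (4.5). ∎

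For $s>0$ one can run the method on $A(sz)$ and evaluate the result at $\mu/s$. After division by $s$, this is again a problem (1.2), with the same $d$ and with delay $t=s\tau$. The constant in (4.2) becomes
$$|\mu|\,\tau\,\Phi_d(t),\qquad\Phi_d(t)=\frac{\kappa_d(t)\,e^{\gamma_d(t)}}{t}.$$

**Theorem 4.4.** *For every $d\ge2$, the function $\Phi_d$ attains its minimum over $t>0$ exactly at $t=1$.*

*Proof.* We have $\Phi_d(1)=\kappa_d(1)$. For $t<1$, $\Phi_d(t)$ is the capacity of $t^{-1}K_d(t)$. This set consists of discs with the same centres as those of $K_d(1)$ and a larger radius. So $\Phi_d(t)>\Phi_d(1)$.

For $t>1$, use Lemma 4.1 with delay $t$, so that $K^*=tK_d(1)$. The function $G-G_{K^*}$ is harmonic outside $K^*$, including at infinity, and is at most $\gamma$ on $\partial K^*$. Evaluating it at infinity gives
$$\log\frac{t\,\kappa_d(1)}{\kappa_d(t)}\le\gamma,$$
that is, $\Phi_d(1)\le\Phi_d(t)$.

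Equality would force $G=\gamma$ on $\partial K^*$, which contains an arc of the circle $|\theta|=t$. By real analyticity, $G=\gamma>0$ would persist along this circle until it meets $K$. It does meet $K$, because $-t\in K$. This contradicts the continuity of $G$. ∎

## 5. Examples

### 5.1. Time-delay systems

We have $\kappa_1(\tau)=1$. For $\tau=2\cos\phi<2$, the exterior of $K_2(\tau)$ is bounded by two circular arcs. They meet at the angle $2\phi$, at two points a distance $2\sin\phi$ apart. A Möbius map followed by a power map gives
$$\kappa_2(2\cos\phi)=\frac{\pi\sin\phi}{2\phi},\qquad\kappa_2(1)=\frac{3\sqrt3}{4}\approx1.299.$$
As $d\to\infty$, the set $d^{-1}K_d(\tau)$ shrinks to a segment of length $\tau$, and $\kappa_d(\tau)\sim d\tau/4$.

A small case can be computed by hand. Take
$$A(z)=\begin{bmatrix}1&0\\-e^{-z}&1\end{bmatrix},\qquad b=e_1.$$
This problem has no eigenvalues, and $d=2$. For $m=0,\dots,4$, the squared minima in (4.4) are $2,\ \frac52,\ 4,\ \frac{33}5,\ 11$. Their successive ratios are $1.25,\ 1.6,\ 1.65,\ 1.667$, to be compared with $\kappa_2(1)^2=1.6875$.

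The eigenvalues do not determine the constant. In (1.2), let $A_0$ be diagonal, $A_1$ lower bidiagonal and $b=e_1$. The diagonal entries fix $\det A$. If exactly the first $k-1$ subdiagonal entries of $A_1$ are nonzero, forward substitution gives $d=k$. All the constants $\kappa_1(\tau)<\dots<\kappa_n(\tau)$ therefore occur with the same determinant.

For a generic delay matrix of rank one, with $n\ge2$ and $\tau=1$, the three methods compare as follows.

| Method | $\lim(m!\,\Vert r_m\Vert)^{1/m}/\lvert\mu\rvert$ |
|---|---|
| Infinite GMRES | $3\sqrt3/4$ |
| Low-rank infinite GMRES | $1$ |
| Chebyshev version | $1/2$ |

Each residual is measured in the norm that the method minimizes. By (4.1), each of them bounds the error up to a power of $m$.

### 5.2. The Helmholtz problems of [6]

Rotating the parameter changes the Krylov vectors only by unimodular factors in each block. Our results on residuals therefore also cover imaginary delays.

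In the problem with an absorbing boundary condition [6, §5.2], the trigonometric terms occur only in the last equation, which is homogeneous. Multiplying this equation by $(1+5\mu)e^{-i(1+5\mu)/2}$ does not change $x$. By Lemma 2.1 it does not change the residuals either. The result is a problem with one delay, of modulus $5$, and with $\operatorname{rank}P_1=1$. Theorem 3.2 gives the constant $\kappa_d(5)$ at every regular $\mu\ne-1/5$, with $d\le2$ on every mesh.

The finite element problem [6, §6] is polynomial apart from a term $\sin\mu$. After rotation it has the form (1.1) with $\tau=2$, so both parts of Theorem 3.5 apply.

## 6. Conclusion and outlook

For problems with one delay, the residual of infinite GMRES is $(\kappa|\mu|)^m/m!$ up to a subexponential factor, where $\kappa$ is the capacity of a row of discs. Low-rank compression, rescaling and the choice of inner product all act on the rate by changing this set.

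The results concern exact arithmetic and the limit $m\to\infty$ for a fixed problem. We have not estimated when the asymptotic regime begins, which may be late when $d$ is large. For the monomial inner product with several delays we have only the bounds of Theorem 3.5(b). Their ratio tends to one as $\delta\to\infty$, but the exact constant remains open.

## Appendix A. Proof of Lemma 3.4

We allow coefficients in $\mathbb C(z)$ and clear denominators at the end. Steps 2 and 3 adapt the row reduction used for minimal bases [2] to real exponents.

**Step 1: a combination with nearby exponents.** Let $\mathfrak a$ be the ideal generated by the entries of $F$ in the Laurent ring $\mathbb C(z)[\Gamma]$, which has $\rho$ variables. The entries are coprime, so the quotient by $\mathfrak a$ is zero or has Krull dimension at most $\rho-2$. Hence the monomials with multi-index in $[-k,k]^\rho$ span a space of dimension $O(k^{\rho-2})$ in the quotient.

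The real exponents of these monomials are distinct and lie in an interval of length $O(k)$. So at least $ck^{\rho-1}$ of them lie in one interval of length $\varepsilon$. For large $k$, these monomials are dependent modulo $\mathfrak a$. After a shift of exponents we obtain $g=YF\ne0$ with all exponents of $g$ in $[0,\varepsilon]$.

**Step 2: short relations.** Let $F_0$ and $F_\delta$ be the coefficients of $w^0$ and $w^\delta$ in $F$. A *relation* is a row $S$ of finite sums with real exponents such that $SF=0$. Let $\mathcal T$ be the space of $w^\tau$-coefficients of relations whose exponents lie in $[0,\tau]$. We claim that
$$\mathcal T=\{y:\ yF_\delta=0\}.$$
The inclusion $\subset$ is clear, so it suffices to prove $\dim\mathcal T\ge n-1$.

Choose such relations $S_1,\dots,S_k$ whose $w^\tau$-coefficients form a basis of $\mathcal T$. Suppose a row has largest exponent $s$, with coefficient in $\mathcal T$. We can *reduce* it by subtracting the combination $w^{s-\tau}\sum c_jS_j$ that cancels this term. The new exponents have the form $s-a$, with $a$ in a fixed finite subset of $(0,\tau]$. Under repeated reduction, only finitely many exponents above any given bound can therefore occur. So the process stops, or the largest exponent tends to $-\infty$.

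A nonzero relation whose exponents lie in an interval of length $\tau$ can always be reduced, and the result is a relation of the same kind. Every such relation is thus a combination of $S_1,\dots,S_k$ over the field of formal series with finitely many exponents above any bound.

Let $W$ be a constant $(n-1)\times n$ matrix of full rank with $Wb=0$. The rows of $WA$ are $n-1$ independent relations of this kind. So $k\ge n-1$, which proves the claim.

Symmetrically, each $y$ with $yF_0=0$ is the $w^0$-coefficient of a relation with exponents in $[0,\tau]$. This allows reduction from below.

**Step 3: moving the exponents of $Y$.** Fix $t\in[0,\tau+\delta-\varepsilon]$. Suppose the largest exponent $s$ of $Y$ exceeds $\tau-t$. Then $s+\delta>\varepsilon$, so $w^{s+\delta}$ does not occur in $YF=g$. The leading coefficient of $Y$ therefore lies in $\mathcal T$, and we can reduce $Y$ without changing $YF$. After finitely many steps, all exponents are at most $\tau-t$.

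Next suppose the smallest exponent $s$ is less than $-t$. Then $w^s$ does not occur in $g$, so we can reduce from below. The new exponents are at most $s+\tau<\tau-t$. After finitely many steps, all exponents lie in $[-t,\tau-t]$.

The value of $t$ determines only when each of the two phases stops. Since $t$ is bounded, only finitely many rows arise. Multiplying them and $g$ by a common denominator completes the proof. ∎

## Appendix B. Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** We use the classical reflection, or polarization, argument. Let $H$ be an open half-plane, and let $\theta^*$ be the reflection of $\theta$ in $\partial H$. Suppose every centre $-k\tau$ of $K$ that lies in $H$ is reflected to a centre. Then the reflection of $K\cap H$ lies in $K$. The function $G(\theta^*)-G(\theta)$ is bounded, is subharmonic in $H\setminus K$, and vanishes on the boundary of that set. Hence
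$$G(\theta^*)\le G(\theta),\qquad\theta\in H.\tag{B.1}$$

Taking $\partial H$ to be a perpendicular bisector, we see that $G(\theta_1)\le G(\theta_2)$ whenever every centre is at least as close to $\theta_1$ as to $\theta_2$. With $\theta_1=-d\tau$ this proves the second assertion. With $\theta_2=-d\tau$ it proves $G\le\gamma$ on the last disc of $K^*$.

Now let $\theta\in K^*$ be arbitrary. By symmetry we may assume $\operatorname{Re}\theta\le-(d-1)\tau/2$. Inequality (B.1) applies to $H=\{\operatorname{Re}\theta<a\}$ for every $a\in\frac\tau2\mathbb Z$ with $a\le-(d-1)\tau/2$. As long as $\operatorname{Re}\theta>-(d-1)\tau+\tau/2$, reflect $\theta$ in the nearest such line strictly to its left. This does not decrease $G(\theta)$, and it preserves the distance from $\theta$ to $\tau\mathbb Z$, which is at most $\tau$. It also keeps $\operatorname{Re}\theta\ge-(d-1)\tau$. After finitely many steps, $\theta$ lies in the last disc of $K^*$. ∎

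**Proof of Lemma 4.2.** The lemma is a quantitative form, for our sets, of the effect of an inward corner on extremal polynomials. That effect was established by Saff and Stylianopoulos [15], using an argument of Gardiner and Pommerenke.

Let $\nu$ be the equilibrium measure of $K$, and put $u=\frac1m\log|\psi|-\varepsilon$. Then $u\le G$ in $\mathbb C$. Frostman's inequality $\int\log|\theta-\theta_0|\,d\nu(\theta)\ge\log\kappa$ gives $\int u\,d\nu\ge-\varepsilon$. Put $\eta=-\max_{\mathbb D/4}u\ge0$. It suffices to show that $\eta\le C\varepsilon^a$.

At $\zeta=-\tau/2+i\sqrt{1-\tau^2/4}$, the boundary of $K$ has an interior angle strictly between $\pi$ and $2\pi$. So there is a small closed sector with vertex $\zeta$ and opening $\pi/\lambda$, where $\lambda<1$, that lies in $\operatorname{int}K\setminus(\mathbb D/4)$ apart from its vertex.

Let $h$ be the harmonic measure of $\partial(\mathbb D/4)$ in $\operatorname{int}K\setminus(\mathbb D/4)$, so that $u\le-\eta h$. Compare $h$ with the positive harmonic function, homogeneous of degree $\lambda$, that vanishes on the sides of the sector. This gives $h\ge cr^\lambda$ on the middle half of the sector, at distance $r\le r_0$ from $\zeta$. On the whole circle $|\theta-\zeta|=r$ we have $u\le G\le\log^+|\theta|\le r$. The Poisson inequality now yields
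$$u\le r-c\eta r^\lambda\quad\text{on }B_r=\{|\theta-\zeta|\le r/2\}.$$

The exterior of $K$ also contains a sector with vertex $\zeta$. Take the point on its axis at distance $cr$ from $\zeta$, with $c$ small. By Beurling's estimate [4, Chapter III], the exterior harmonic measure of $\partial K\cap B_r$ at this point is at least $1/2$. A Harnack chain of length $O(\log(1/r))$ joins the point to infinity. Hence $\nu(B_r)\ge cr^{\lambda'}$ for some $\lambda'>0$.

Since $u\le0$ on $K$, we have
$$-\varepsilon\le\int_{B_r}u\,d\nu\le(r-c\eta r^\lambda)\,\nu(B_r).$$
Therefore $c\eta r^\lambda\le r+C\varepsilon r^{-\lambda'}$. Choosing $r=r_0\varepsilon^{1/(1+\lambda')}$ gives $\eta\le C\varepsilon^a$ with $a=(1-\lambda)/(1+\lambda')$. ∎
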